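\documentclass[aps,pra,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bA}{\mathbb{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumptions}
\newtheorem{protocol}{Protocol}

\begin{document}

\title{Closed-loop shadow estimation: a threshold for gate-dependent noise\\ and all-to-all crosstalk, given product reference states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Classical shadows predict many local properties of an $n$-qubit state at a cost that does not grow with $n$. Robust shadow estimation keeps this scaling under noise, provided that the noise is independent of the random gates and acts after them. We remove both conditions, at the price of trusting products of Pauli eigenstates as reference inputs. The unknown noise may act at any time, depend on the gates, and couple arbitrary groups of qubits. Its strength $\xi$ per qubit, with larger groups weighted exponentially, must lie below a constant threshold. The environments of different qubits must start each run fresh and uncorrelated, and the device must be stable over a short sequence of runs. Our protocol learns no noise model: it feeds each snapshot back into the device that produced it. It estimates $M$ Pauli observables of bounded weight to any accuracy $\varepsilon$ from $\varepsilon^{-2-O(\log\log(1/\varepsilon)/\log(1/\xi))}\log M$ runs, up to factors polylogarithmic in $1/\varepsilon$ and independently of $n$. Feedback is necessary. For fixed $\varepsilon<\xi^2/4$ and large $n$, any protocol that calibrates without seeing the data needs $n^{\Omega(\log(1/\varepsilon)/\log(1/\xi))}$ runs. Among protocols whose cost is independent of $n$, ours uses the optimal number of feedback stages up to a constant factor.
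\end{abstract}
\maketitle

\section{Introduction}

Most experiments on many-qubit systems end with the estimation of local properties, such as energies and correlation functions. Classical shadows~\cite{HKP} make this step cheap. With random single-qubit Clifford gates before the readout, $O(3^k\varepsilon^{-2}\log M)$ shots determine $M$ Pauli observables of weight $k$ to accuracy $\varepsilon$, whatever the number $n$ of qubits. The gates and the readout are faulty, however, and more shots do not reduce the resulting bias. One would like to remove the bias and still keep the cost independent of $n$.

Chen, Yu, Zeng and Flammia achieved this with robust shadow estimation (\textbf{RShadow})~\cite{CYZF}, for noise that is the same for all gates and acts after them; see also~\cite{BMT}. The random gates twirl such noise, and a calibration on $|0\rangle^{\otimes n}$ reveals the parameters that remain. These authors singled out gate independence as perhaps their strongest assumption. They saw a residual bias in simulations with miscalibrated pulses and left a rigorous treatment open. Brieger \emph{et al.}~\cite{BHRK} later bounded the bias of unmitigated shadows under gate-dependent noise, and showed that \textbf{RShadow} can increase it. Noise that precedes the gates is not covered either~\cite{Wilkens}. It arises whenever a state is transported or transduced before it is measured, and no later operation can twirl it.

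The remedies known to us are of two kinds. The first keeps the twirl, by trusting the single-qubit gates or by assuming gate independence~\cite{Farias,Hu,Onorati}. The second inverts a noise model that is given~\cite{KG,Qin} or learned beforehand by gate set or detector tomography~\cite{BRK,MZO,MBZO,Bravyi}. This works when the model is small, for instance when each outcome is influenced by only a few qubits. Many weak couplings are harder. A qubit coupled with strength of order $1/n$ to all the others can look noiseless on random probe states and yet be shifted by a constant on the state of interest. For the same reason, guarantees that hold on average over inputs~\cite{HCP} do not suffice. Device-independent tests offer a third route, which bounds the bias for separated measurement stations~\cite{untrusted}.

In this work, we prove a threshold theorem for local shadow estimation with no trusted gate acting on the unknown state. Below a constant noise strength per qubit, the bias can be made arbitrarily small at a cost independent of $n$. The noise may depend on the gates, and its interaction graph may be unknown and complete. The trusted resource is that of detector tomography, namely known product states at the input. The protocol chooses these states from the data: each snapshot is prepared again, measured again and partly overwritten by the result. We also prove that this change of strategy is forced. The usual division into a calibration procedure and an independent estimation procedure cannot have a cost polynomial in $n$ and $1/\varepsilon$ for this class of noise.

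\section{Preliminaries}

Write $\tau(x)=(I+x\cdot\sigma)/2$ for the qubit operator with Bloch vector $x$, where $\sigma=(X,Y,Z)$. An ideal random Clifford gate followed by readout returns one of the six vectors $v\in\{\pm e_1,\pm e_2,\pm e_3\}$, with probability $(1+v\cdot x)/6$ on the input $\tau(x)$.

We store outcomes in the four-letter alphabet
\begin{equation}
\bA=\{(1,1,1),\ (1,-1,-1),\ (-1,1,-1),\ (-1,-1,1)\}.
\end{equation}
An outcome $v$ is replaced by a uniformly random one of the two letters $b$ with $b\cdot v=1$. The ideal probability of $b$ is then $(3+b\cdot x)/12$, which equals $\delta_{ab}$ at $x=3a$. For a string $a\in\bA^n$, called a \emph{snapshot}, put $\tau(3a)=\bigotimes_i\tau(3a_i)$. These operators form the basis dual to the ideal measurement. Hence
\begin{equation}\label{eq:dual}
\rho=\sum_a\pi_\rho(a)\,\tau(3a),\qquad
\Tr(O\rho)=\sum_a\pi_\rho(a)f_O(a),\qquad
f_O(a):=\Tr[O\,\tau(3a)],
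\end{equation}
where $\pi_\rho$ is the ideal distribution of snapshots.

We call $O=\sum_Po_PP$ a \emph{normalized $k$-body observable} if it contains only Pauli operators of weight at most $k$ and $\sum_P|o_P|\le1$. Then $|f_O|\le3^k$. Examples are Pauli operators, suitably normalized energy densities, and $2^{-k}O$ for any $k$-qubit observable with $\|O\|_\infty\le1$.

\section{Closed-loop shadow estimation}

We first describe the device. \emph{Site} $i$ consists of qubit $i$ and a finite-dimensional apparatus. The apparatus contains a register holding the random gate, the readout hardware and a private environment. In each \emph{run} the apparatus starts in a product state $\bigotimes_i\beta_i$, uncorrelated with the input. The sites then evolve for $t\in[0,1]$ under the generator
\begin{equation}\label{eq:gen}
\sum_i\mathcal K_i(t)+\sum_{\emptyset\ne X\subseteq[n]}\cL_X(t),
\end{equation}
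and a POVM $\{E_{i,b}\}_{b\in\bA}$ on each site returns a letter. Each $\mathcal K_i$ is a Lindbladian on site $i$. When all $\cL_X$ vanish, the device performs the ideal measurement.

The noise term $\cL_X$ is an unknown Lindbladian on the sites in $X$. We say that the noise has \emph{strength at most $\xi$} if
\begin{equation}\label{eq:strength}
\sum_{X\ni i}J_X\,\xi^{-|X|}\le1\quad\text{for all }i,\qquad
J_X:=\int_0^1\|\cL_X(t)\|_\diamond\,dt.
\end{equation}
For one- and two-site terms, it suffices that $\sum_{X\ni i}J_X\le\xi^2\le 1$. Sum conditions of this kind are familiar from fault tolerance~\cite{AKP}. The protocol is organized in \emph{rounds}, each a short sequence of runs.

\begin{assumption}\label{asm}\leavevmode
\begin{itemize}
\item[\bf B1] The device has the form above, with strength at most a known $\xi\le10^{-4}$. It is the same in all runs of a round. Between rounds it may change, even in response to earlier outcomes.
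\item[\bf B2] Any product of Pauli eigenstates can be sent into the device in place of $\rho$.
\end{itemize}
\end{assumption}

Since $\cL_X$ can read the gate registers in $X$, \textbf{B1} allows gate-dependent noise, including dependence on gates applied to other qubits. It allows coherent errors, environments with memory during a run, and slow drift shared by all qubits. No geometry is assumed, and the expected number of errors in a run may be proportional to $n$.

Assumption \textbf{B2} is stronger than the trusted $|0\rangle^{\otimes n}$ of Ref.~\cite{CYZF}, and some strengthening is unavoidable. A $Z$ rotation by the angle $\xi$ at one input satisfies Eq.~\eqref{eq:strength} and fixes $|0\rangle$. It cannot be told apart from the same rotation of $\rho$, which can change a Pauli expectation by $\sin\xi$. Imperfect reference states are treated in Sec.~\ref{sec:sp}.

The basic operation is a \emph{feedback step} with parameters $p\in[0,1]$ and $\lambda\in[0,1/9]$. It updates a snapshot $a$ as follows.
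\begin{enumerate}
\item[(i)] Independently for each $i$, prepare the Pauli eigenstate $\tau(y_i)$, where $y_i\in\{\pm e_1,\pm e_2,\pm e_3\}$ has probability $(1+9\lambda\,a_i\cdot y_i)/6$. The average state is $\bigotimes_i\tau(3\lambda a_i)$.
\item[(ii)] Run the device on this input, obtaining $b\in\bA^n$.
\item[(iii)] Independently for each $i$, overwrite $a_i$ by $b_i$ with probability $p$.
\end{enumerate}
Let $Q(p,\lambda)$ be its transition operator, $(Qf)(a)=\E[f(a_{\rm new})\,|\,a]$. It is a polynomial in $p$ and $\lambda$, and so is defined for all complex values. Let $\E_0$ denote the average over the snapshot that the noisy device produces from $\rho$. By Eq.~\eqref{eq:dual} and linearity,
\begin{equation}\label{eq:E0}
\E_0[g]=\sum_a\pi_\rho(a)\,\big(Q(1,1)g\big)(a),
\qquad\text{so}\qquad
\Tr(O\rho)=\E_0\big[Q(1,1)^{-1}f_O\big]
\end{equation}
whenever the inverse exists.

Two obstacles remain. The point $\lambda=1$ is unphysical, because $\tau(3a)$ is not a state. Moreover, $Q(1,1)$ is far from the identity for large $n$, so we cannot rely on its Neumann series. We instead expand $Q(p,\lambda)^{-1}f_O$ in powers of $p$ and $\lambda$, and prove that the expansion converges at a rate independent of $n$. Since $Q(0,\lambda)=1$, the terms up to order $K$ in $p$ are those of
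\begin{equation}\label{eq:neumann}
\sum_{j=0}^K(1-Q)^j=\sum_{t=0}^Kc_tQ^t,\qquad c_t=(-1)^t\binom{K+1}{t+1}.
\end{equation}
They can therefore be extracted from $K$ feedback steps at small, physical parameters.

To extract them, fix $D\ge20K$ and $h=1/(10K)$. Let $x_0,\dots,x_D$ be the Chebyshev nodes of $[0,h]$, that is, $x_s=\frac h2\big(1+\cos\frac{(2s+1)\pi}{2D+2}\big)$. Let $L_s$ be their Lagrange polynomials. Define
\begin{equation}\label{eq:mu}
\mu_m(s)=\sum_{j=0}^m\frac{L_s^{(j)}(0)}{j!},\qquad\|\mu_m\|=\sum_s|\mu_m(s)|.
\end{equation}

\begin{protocol}[\textbf{LoopShadow}]\label{proto}
Perform $R$ rounds of steps 1--4.
\begin{enumerate}
\item Draw $s$ and $s'$ independently, with probabilities proportional to $|\mu_K(s)|$ and $|\mu_{3K}(s')|$. Set $W=\|\mu_K\|\,\|\mu_{3K}\|\operatorname{sgn}[\mu_K(s)\mu_{3K}(s')]$.
\item Run the device on one copy of $\rho$, obtaining $a^{(0)}$.
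\item Apply $K$ feedback steps with $(p,\lambda)=(x_s,x_{s'})$, obtaining $a^{(1)},\dots,a^{(K)}$.
\item Store the classical description of $\hat\rho=W\sum_{t=0}^Kc_t\,\tau(3a^{(t)})$.
\end{enumerate}
For an observable $O$, return the average $\hat o$ of $\Tr(O\hat\rho)$ over the rounds.
\end{protocol}

Several ingredients have precedents. Iterating an experiment on its own output, with the weights $c_t$, is the iterated bootstrap of statistics~\cite{HM,Kol}. Extrapolating in a control parameter is the principle of zero-noise extrapolation~\cite{TBG}. Describing a state through the response of an uncharacterized detector to known probes is the idea of data-pattern tomography~\cite{RMH}. What we add is the partial overwriting, together with a convergence proof that is uniform in $n$.

\section{Closed-loop shadow estimation below the threshold}

\begin{theorem}[Informal]\label{th:main}
Under Assumptions~\ref{asm}, let $\ell=\ln(14\cdot6^k/\varepsilon)$. Then \textbf{LoopShadow} with
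\begin{equation}
K=O\!\left(1+\frac{\ell}{\log(1/\xi)}\right),\qquad
R=\frac{9^k\log(2M/\delta)}{\varepsilon^2}\;\ell^{\,O(K)}
\end{equation}
estimates any $M$ normalized $k$-body observables of any $n$-qubit state to accuracy $\varepsilon$, with probability at least $1-\delta$. The implied constants are absolute.
\end{theorem}

Theorem~\ref{th:rig} in Appendix~\ref{app:main} gives explicit parameters. The protocol uses $R$ copies of $\rho$ and $KR$ reference states. For fixed $k$ and $\delta$, the total is
\begin{equation}\label{eq:cost}
\varepsilon^{-2-O(\log\log(1/\varepsilon)/\log(1/\xi))}\,\log(2M)
\end{equation}
up to factors polylogarithmic in $1/\varepsilon$. There is no error floor. For any fixed $\gamma>0$, the exponent is $2+O(\gamma)$ throughout the range $\varepsilon\ge\exp(-\xi^{-\gamma})$. At fixed $\xi$ and $\varepsilon\to0$, our bound is slightly superpolynomial.

As with ordinary shadows, the observables need not be known during the experiment. Each feedback step takes $O(n)$ classical operations. Evaluating a Pauli observable on one round takes $O(kK)$.

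The proof writes $Q(p,\lambda)$ as a sum over disjoint clusters of noise terms. This has the form of a polymer partition function whose weights are operators. We show that it has an inverse that is bounded on local functions, for complex $p$ up to size of order $1/\xi$. Cauchy's estimate then bounds the truncation error by $O(\xi)^{K+1}$ for fixed $k$.

\section{Robustness against state preparation noise}\label{sec:sp}

Suppose now that each reference state passes through a noisy \emph{source} before it reaches the device. The source has its own apparatus, in a fresh product state, and evolves as in Eq.~\eqref{eq:gen}. Without its noise terms it leaves the qubits unchanged. Its noise terms may read the labels $y_i$ of the states being prepared. Like the device, it is fixed within a round.

\begin{theorem}\label{th:sp}
Let the device satisfy {\bf B1}, and let the source noise have strength at most $\xi_{\rm SP}$, with $\xi+\xi_{\rm SP}\le10^{-4}$. Choose the parameters of Theorem~\ref{th:rig} for the strength $\xi+\xi_{\rm SP}$. Then with probability at least $1-\delta$, all $M$ normalized $k$-body observables satisfy
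\begin{equation}
|\hat o-\Tr(O\rho)|\le\varepsilon+3^k\big[(1-220\,\xi_{\rm SP})^{-k}-1\big].
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:sp}. The extra error is of first order in $\xi_{\rm SP}$ and does not depend on $\xi$ or $n$. The attainable accuracy is thus set by the source alone.

\section{Necessity of feedback}

Consider any protocol in which each run sends either a fresh copy of $\rho$ or a known reference state into the device. Call it \emph{open-loop} if its reference runs are chosen without access to outcomes obtained on $\rho$. They may still depend on each other's outcomes. This class contains \textbf{RShadow} and every method that first learns a noise model. Say that a protocol has \emph{$T$ stages} if its runs form $T$ batches, each chosen from the outcomes of earlier batches only.

\begin{theorem}\label{th:lower}
Let $\xi\le1/2$. Suppose that a protocol estimates $\Tr(Z_n\rho)$ to accuracy $\varepsilon$ with probability at least $2/3$, for every $n$-qubit state and every fixed device of strength at most $\xi$. Let $N$ be its maximal number of reference runs.
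\begin{enumerate}
\item[(a)] If it is open-loop and $\varepsilon<\xi^{w+1}/4$ for an integer $1\le w\le n-1$, then $N\ge\big((n-1)/w\big)^{w/2}$.
\item[(b)] If it has $T$ stages and $\varepsilon<(\xi^2/4)^T$, then the least possible $N$ tends to infinity with $n$. This holds already for two-body Hamiltonian noise.
\end{enumerate}
Both statements allow unlimited copies of $\rho$, entangled reference states, and an arbitrary ideal measurement after the noise in each run.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Part (a) uses noise terms on up to $w+1$ qubits. At constant $\xi$ and $\varepsilon=1/\log n$, it forces an open-loop protocol to make $n^{\Omega(\log\log n)}$ runs, whereas \textbf{LoopShadow} makes $n^{o(1)}$.

By part (b), a cost independent of $n$ requires at least $\ln(1/\varepsilon)/\ln(4/\xi^2)$ stages. On a fixed device the rounds of \textbf{LoopShadow} can be interleaved, which gives $K+1$ stages. This matches the lower bound up to a constant factor.

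\section{Concluding remarks}

Given product reference states, local shadow estimation tolerates gate-dependent noise and all-to-all crosstalk of constant strength, at a cost independent of the system size. The device does not have to be characterized. It only has to be probed on states chosen from the data, and Theorem~\ref{th:lower} shows that it must be.

When the assumptions of Ref.~\cite{CYZF} hold, \textbf{RShadow} remains preferable. It tolerates stronger noise, trusts a single state and has far smaller constants. We have not optimized the threshold or the weights, and our explicit constants are too large for experimental use.

We do not know whether the factor $\log\log(1/\varepsilon)$ in Eq.~\eqref{eq:cost} can be removed. Our proof also does not cover a quantum bath shared by all qubits, or an environment that carries quantum memory from one run to the next.

\appendix

\section{Preliminaries}\label{app:prelim}

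\subsection{Functions of snapshots}

Under entrywise multiplication, $\bA$ is a group. Its characters are the constant $1$ and the three coordinates. For a character $\chi$ of $\bA^n$, let $|\chi|$ be the number of sites on which it is nontrivial. For $f=\sum_\chi\hat f(\chi)\chi$ and $1\le\alpha\le2$, define
\begin{equation}
\|f\|_{(\alpha)}=\sum_\chi|\hat f(\chi)|\,\alpha^{|\chi|}.
\end{equation}
This norm dominates $\max|f|$ and is submultiplicative under pointwise products. The induced norm of an operator $A$ on functions is $\|A\|=\max_\chi\|A\chi\|_{(\alpha)}/\alpha^{|\chi|}$. It does not change when $A$ is tensored with the identity.

If $g$ depends only on the sites in $Y$, the Cauchy--Schwarz inequality and Parseval's identity give
\begin{equation}\label{eq:parseval}
\|g\|_{(\alpha)}\le(1+3\alpha^2)^{|Y|/2}\max|g|\le4^{|Y|}\max|g|.
\end{equation}
For a Pauli operator $P$ of weight $j$, the function $f_P$ is $3^j$ times a character with the same support. A normalized $k$-body observable therefore has $\|f_O\|_{(1)}\le3^k$ and $\|f_O\|_{(2)}\le6^k$.

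\subsection{Inverting a sum over disjoint clusters}

The next proof is the classical induction on ratios of polymer partition functions~\cite{GK,Dob}. We observe that it also works for noncommuting weights.

\begin{lemma}\label{le:inv}
Fix $\alpha\in[1,2]$. For each nonempty $Y\subseteq[n]$, let $A_Y$ act on functions of the sites in $Y$, with $A_Y1=0$. Suppose that $\sum_{Y\ni i}2^{|Y|-1}\|A_Y\|\le\eta\le1/2$ for all $i$. For $\Lambda\subseteq[n]$, let $\Xi_\Lambda$ be the sum of $\prod_jA_{Y_j}$ over all families of disjoint subsets $Y_j\subseteq\Lambda$, the empty family contributing $1$. Then $\Xi=\Xi_{[n]}$ is invertible, and every character satisfies
\begin{equation}\label{eq:invbounds}
\|\Xi\chi\|_{(\alpha)}\le\big[(1+\eta)\alpha\big]^{|\chi|},\qquad
\|\Xi^{-1}\chi-\chi\|_{(\alpha)}\le\big[(1-\eta)^{-|\chi|}-1\big]\alpha^{|\chi|}.
\end{equation}
\end{lemma}

\begin{proof}
We show by induction on $|\Lambda|$ that $\Xi_\Lambda$ is invertible and that
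\begin{equation}\label{eq:ratio}
\|\Xi_\Lambda^{-1}\Xi_{\Lambda\setminus i}-1\|\le\frac{\eta}{1-\eta}\le1\qquad(i\in\Lambda).
\end{equation}
The induction starts from $\Xi_\emptyset=1$. Operators on disjoint sets commute, so sorting families by the set that contains $i$ gives
\begin{equation}
\Xi_{\Lambda\setminus i}^{-1}\,\Xi_\Lambda=1+\sum_{i\in Y\subseteq\Lambda}\Xi_{\Lambda\setminus i}^{-1}\,\Xi_{\Lambda\setminus Y}\,A_Y.
\end{equation}
Remove the sites of $Y\setminus i$ one at a time. This writes $\Xi_{\Lambda\setminus i}^{-1}\Xi_{\Lambda\setminus Y}$ as a telescoping product of $|Y|-1$ ratios, each of norm at most $2$ by the induction hypothesis. The sum therefore has norm at most $\eta$. The Neumann series gives invertibility and Eq.~\eqref{eq:ratio}.

Let $S$ be the support of $\chi$. Then $A_Y\chi=0$ whenever $Y\cap S=\emptyset$. Hence $\Xi^{-1}\chi=\Xi^{-1}\Xi_{[n]\setminus S}\,\chi$, and the operator on the right is a product of $|S|$ ratios. This proves the second bound.

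In $\Xi\chi$, only families whose members all meet $S$ contribute. Assign each member to its first site in $S$. Distinct members get distinct sites, so the norms of these terms sum to at most $\alpha^{|S|}\prod_{i\in S}\big(1+\sum_{Y\ni i}\|A_Y\|\big)$. This proves the first bound.
\end{proof}

\subsection{Counting clusters}

Give a multiset of sets $X$, with multiplicities $m_X$, the weight $\prod_XJ_X^{m_X}/m_X!$. Call it \emph{connected} if its intersection graph is connected. Let $\omega_Y$ be the total weight of the nonempty connected multisets with union $Y$. The following is a standard tree estimate; compare~\cite{KP}.

\begin{lemma}\label{le:tree}
If Eq.~\eqref{eq:strength} holds and $e\xi\le1$, then $\sum_{Y\ni i}\omega_Y(e\xi)^{-|Y|}\le e-1$ for all $i$.
\end{lemma}

\begin{proof}
Put $\tilde J_X=J_X(e\xi)^{-|X|}$, so that $\sum_{X\ni i}\tilde J_Xe^{|X|}\le1$. Let $N_d(S)$ be the total $\tilde J$-weight of the multisets, including the empty one, in which each member is linked to $S$ by a chain of at most $d$ overlapping members. We claim that $N_d(S)\le e^{|S|}$. This is clear for $d=0$.

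For $d\ge1$, separate the members that meet $S$ from the others. The weight factorizes, and the others are linked to the union of the first group by chains of length at most $d-1$. By induction,
\begin{equation}
N_d(S)\le\exp\Big(\sum_{X\cap S\ne\emptyset}\tilde J_Xe^{|X|}\Big)\le e^{|S|}.
\end{equation}
Take $S=\{i\}$, let $d\to\infty$ and discard the empty multiset. The lemma follows because $|Y|\le\sum_Xm_X|X|$.
\end{proof}

\subsection{Extracting Taylor coefficients}

\begin{lemma}\label{le:weights}
Every polynomial $\phi(x)=\sum_{j\le D}\phi_jx^j$ satisfies $\sum_s\mu_m(s)\phi(x_s)=\sum_{j\le m}\phi_j$. Moreover, for $K\ge1$ and $D\ge20K$,
\begin{equation}
\Gamma:=2^{K+1}\|\mu_K\|\,\|\mu_{3K}\|\le D^{16K}.
\end{equation}
\end{lemma}

\begin{proof}
The identity follows from $\phi=\sum_s\phi(x_s)L_s$. Let $T_j$ be the Chebyshev polynomials rescaled to $[0,h]$. Discrete orthogonality gives $(D+1)L_s(x)=1+2\sum_{j=1}^DT_j(x_s)T_j(x)$, so $|L_s|\le2$ on $[0,h]$.

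Markov's inequality~\cite{Rivlin} states that $\max|\phi'|\le(2D^2/h)\max|\phi|$ on $[0,h]$ for polynomials of degree at most $D$. Here $2D^2/h\le D^3$, so $|\mu_m(s)|\le2eD^{3m}$ and $\|\mu_m\|\le6(D+1)D^{3m}$. Therefore $\Gamma\le72\cdot2^K(D+1)^2D^{12K}\le D^{16K}$.
\end{proof}

\section{Sample complexity of LoopShadow}\label{app:main}

\subsection{One feedback step}

\begin{proposition}\label{pr:polymer}
Let the noise have strength at most $\xi$, and let $p,\lambda\in\mathbb C$ satisfy
\begin{equation}\label{eq:eta}
\eta(p,\lambda):=|p|\,|1-\lambda|+22\,\xi\,\big(|p|+|1-p|\big)\big(1+9|\lambda|\big)\le\tfrac12.
\end{equation}
Then $Q(p,\lambda)$ has the form $\Xi$ of Lemma~\ref{le:inv} with $\eta=\eta(p,\lambda)$, for every $\alpha\in[1,2]$.
\end{proposition}

\begin{proof}
Add to each site a register holding the label $y_i$. The device ignores it, but Appendix~\ref{app:sp} will use it. After averaging over the label, site $i$ starts in
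\begin{equation}
\varsigma_i(a_i)=\sum_y\frac{1+9\lambda\,a_i\cdot y}{6}\;|y\rangle\langle y|\otimes\tau(y)\otimes\beta_i.
\end{equation}
This operator has trace $1$ and trace norm at most $1+9|\lambda|$. Let $\cU$ be the evolution generated by Eq.~\eqref{eq:gen}. For a product function $f=\prod_if_i$,
\begin{equation}\label{eq:Qformula}
(Qf)(a)=\Tr\Big[\Big(\bigotimes_iC_i\Big)\,\cU\Big(\bigotimes_i\varsigma_i(a_i)\Big)\Big],\qquad
C_i=(1-p)f_i(a_i)I+p\sum_bf_i(b)E_{i,b}.
\end{equation}
If $f_i$ is a character then $\|C_i\|_\infty\le|p|+|1-p|$. If $f_i=1$ then $C_i=I$.

Expand $\cU$ in the Dyson series in the terms $\cL_X$, around the product of the single-site channels $\cU_i^0$ generated by the $\mathcal K_i$. The terms with multiplicities $(m_X)$ have total diamond norm at most $\prod_XJ_X^{m_X}/m_X!$, so the series converges absolutely. Different connected components act on disjoint sites. Summing over their relative time orders turns the time-ordered integral into a tensor product. Thus
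\begin{equation}\label{eq:dyson}
\cU=\sum_{\{Y_j\}\ {\rm disjoint}}\ \bigotimes_j\cU_{Y_j}\otimes\bigotimes_{i\notin\cup_jY_j}\cU_i^0,\qquad\|\cU_Y\|_\diamond\le\omega_Y,
\end{equation}
where $\cU_Y$ collects the connected terms with union $Y$. Each such term ends with some $\cL_X$ followed by channels. Since $\Tr\circ\,\cL_X=0$, we have $\Tr\circ\,\cU_Y=0$.

Insert Eq.~\eqref{eq:dyson} into Eq.~\eqref{eq:Qformula}. Each $\cU_Y$ gives an operator $q_Y$ on functions of the sites in $Y$, with $q_Y1=0$. By Eq.~\eqref{eq:parseval},
\begin{equation}
\|q_Y\|\le\omega_Y\kappa^{|Y|},\qquad\kappa=4\big(|p|+|1-p|\big)\big(1+9|\lambda|\big).
\end{equation}
Each $\cU_i^0$ gives the noiseless step on one site, in which the measured letter has mean $\lambda a_i$. This step fixes $1$ and multiplies the other three characters by $1-p(1-\lambda)$. Write it as $1+d_i$, where $d_i1=0$ and $\|d_i\|=|p||1-\lambda|$.

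It follows that $Q=\Xi$, with $A_{\{i\}}=q_{\{i\}}+d_i$ and $A_Y=q_Y$ for $|Y|\ge2$. Since $8e<22$, Eq.~\eqref{eq:eta} implies $2e\kappa\xi\le1$. Lemma~\ref{le:tree} then gives
\begin{equation}
\sum_{Y\ni i}2^{|Y|-1}\|q_Y\|\le\frac12\sum_{Y\ni i}\omega_Y(e\xi)^{-|Y|}(2e\kappa\xi)^{|Y|}\le2e\kappa\xi.
\end{equation}
Adding $\|d_i\|$ gives at most $\eta(p,\lambda)$.
\end{proof}

\subsection{Several feedback steps}

\begin{lemma}\label{le:powers}
Let $\xi\le10^{-4}$, $|p|\le1/(5K)$, $|\lambda|\le1$ and $0\le t\le K$. Then $\|Q(p,\lambda)^tf\|_{(1)}\le\|f\|_{(2)}$.
\end{lemma}

\begin{proof}
Let $\chi$ have support $S$, and write $\chi_B$ for its factor on $B\subseteq S$. Conditioning on which sites of $S$ are overwritten gives
\begin{equation}\label{eq:overwrite}
Q(p,\lambda)\chi=\sum_{B\subseteq S}p^{|B|}(1-p)^{|S\setminus B|}\;\chi_{S\setminus B}\cdot Q(1,\lambda)\chi_B.
\end{equation}
By Eq.~\eqref{eq:Qformula}, $Q(1,\lambda)\chi_B$ is an affine function of each vector $\lambda a_i$. Its coefficient at a character $\chi'$ is therefore $\lambda^{|\chi'|}$ times that of $Q(1,1)\chi_B$. Since $\eta(1,1)=220\xi\le1/2$, the first bound of Eq.~\eqref{eq:invbounds} gives $\|Q(1,\lambda)\chi_B\|_{(\alpha)}\le(2\alpha)^{|B|}$.

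Equation~\eqref{eq:overwrite} now yields $\|Q(p,\lambda)\chi\|_{(\alpha)}\le[\alpha(1+3|p|)]^{|\chi|}$. In other words, $\|Qf\|_{(\alpha)}\le\|f\|_{(\alpha(1+3|p|))}$. Apply this $t$ times, and note that $(1+3|p|)^K\le e^{3/5}<2$.
\end{proof}

\subsection{Bias and statistical error}

Put $\Omega=1/(1000\,\xi)$, so that $\Omega\ge10$.

\begin{proposition}\label{pr:bias}
Let $\xi\le10^{-4}$. For every distribution of $a^{(0)}$, with average denoted by $\E_0$, and every normalized $k$-body observable, one round satisfies
\begin{equation}
\Big|\E\Tr(O\hat\rho)-\E_0\big[Q(1,1)^{-1}f_O\big]\Big|\le6^k\big(3\,\Omega^{-K-1}+4\,\Gamma\,2^{-D}\big).
\end{equation}
\end{proposition}

\begin{proof}
Define
\begin{equation}
G(p,\lambda)=\E_0\big[Q(p,\lambda)^{-1}f_O\big],\qquad
F(p,\lambda)=\sum_{t=0}^Kc_t\,\E_0\big[Q(p,\lambda)^tf_O\big].
\end{equation}
Let $G_{jl}$ and $F_{jl}$ be their Taylor coefficients of $p^j\lambda^l$ at the origin. By Eq.~\eqref{eq:neumann}, $G-F=\E_0[(1-Q)^{K+1}Q^{-1}f_O]$. Since $1-Q$ is divisible by $p$, we have $F_{jl}=G_{jl}$ for $j\le K$. We compare both quantities in the proposition with
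\begin{equation}
\Sigma=\sum_{j\le K}\sum_{l\le3K}G_{jl}=\sum_{j\le K}\sum_{l\le3K}F_{jl}.
\end{equation}

\emph{Truncation.} Wherever $\eta(p,\lambda)\le1/2$, Proposition~\ref{pr:polymer} and Lemma~\ref{le:inv} with $\alpha=1$ show that $Q$ is invertible and $\|Q^{-1}\chi\|_{(1)}\le2^{|\chi|}$. There $G$ is holomorphic and $|G|\le\|f_O\|_{(2)}\le6^k$. We use two such regions:
\begin{align}
&\lambda=1,\ |p|\le\Omega: &&\eta\le220\,\xi(1+2\Omega)\le0.47,\\
&|\lambda|\le\Omega,\ |p|\le\tfrac1{8\Omega}: &&\eta\le\tfrac{1+\Omega}{8\Omega}+22\,\xi\big(1+\tfrac1{4\Omega}\big)(1+9\Omega)\le0.35.
\end{align}
Cauchy's estimate on the first region gives $G(p,1)=\sum_jg_jp^j$ with $|g_j|\le6^k\Omega^{-j}$. On the second it gives $|G_{jl}|\le6^k(8\Omega)^j\Omega^{-l}$. The second region contains $(0,1)$ in its interior, so $g_j=\sum_lG_{jl}$. Using $\Omega\ge10$,
\begin{equation}
|G(1,1)-\Sigma|\le6^k\Big[\sum_{j>K}\Omega^{-j}+\sum_{j\le K}(8\Omega)^j\sum_{l>3K}\Omega^{-l}\Big]\le3\cdot6^k\,\Omega^{-K-1}.
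\end{equation}

\emph{Interpolation.} By the definition of the protocol,
\begin{equation}
\E\Tr(O\hat\rho)=\sum_{s,s'}\mu_K(s)\,\mu_{3K}(s')\,F(x_s,x_{s'}).
\end{equation}
By Lemma~\ref{le:weights}, the terms of $F$ with $j,l\le D$ contribute exactly $\Sigma$. Lemma~\ref{le:powers} and $\sum_t|c_t|\le2^{K+1}$ give $|F|\le2^{K+1}6^k$ for $|p|,|\lambda|\le2h$. Hence $|F_{jl}|\le2^{K+1}6^k(2h)^{-j-l}$. On $[0,h]^2$, the terms with $\max(j,l)>D$ therefore sum to at most $2^{K+1}6^k\cdot4\cdot2^{-D}$. Their contribution is at most $4\cdot6^k\,\Gamma\,2^{-D}$.
\end{proof}

We can now state the rigorous version of Theorem~\ref{th:main}.

\begin{theorem}\label{th:rig}
Under Assumptions~\ref{asm}, let $k\ge1$ and $\varepsilon,\delta\in(0,1)$. Set
\begin{equation}
\ell=\ln\frac{14\cdot6^k}{\varepsilon},\qquad
K=\Big\lceil\frac{\ell}{\ln\Omega}\Big\rceil,\qquad
D=\lceil40\,\ell^2\rceil,\qquad
R=\Big\lceil\frac{8\cdot9^kD^{32K}}{\varepsilon^2}\ln\frac{2M}{\delta}\Big\rceil.
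\end{equation}
For any $n$-qubit state and any $M$ normalized $k$-body observables, Protocol~\ref{proto} gives $|\hat o-\Tr(O\rho)|\le\varepsilon$ for all of them with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
We have $\ell\ge4.4$ and $K\le\ell$, so $D\ge20K$. Also
\begin{equation}
D\ln2\ge27\ell^2\ge\ell+16\,\ell\ln(41\ell^2)\ge\ell+16K\ln D.
\end{equation}
By Lemma~\ref{le:weights}, $\Gamma2^{-D}\le e^{-\ell}$. By the choice of $K$, also $\Omega^{-K-1}\le e^{-\ell}$.

Condition on the earlier rounds and on the device of the current round. Proposition~\ref{pr:bias} and Eq.~\eqref{eq:E0} show that the conditional mean of $\Tr(O\hat\rho)$ is within $7\cdot6^ke^{-\ell}=\varepsilon/2$ of $\Tr(O\rho)$. Moreover, $|\Tr(O\hat\rho)|\le3^k\Gamma$ always. By the Azuma--Hoeffding inequality, $\hat o$ differs from the average of the conditional means by more than $\varepsilon/2$ with probability at most
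\begin{equation}
2\exp\Big(-\frac{R\,\varepsilon^2}{8\cdot9^k\,\Gamma^2}\Big)\le\frac{\delta}{M}.
\end{equation}
A union bound completes the proof.
\end{proof}

Theorem~\ref{th:main} follows because $\ln\Omega\ge\frac14\ln(1/\xi)$ for $\xi\le10^{-4}$.

\section{The effect of state preparation noise}\label{app:sp}

\begin{proof}[Proof of Theorem~\ref{th:sp}]
In a reference run, the source followed by the device is one evolution of the form~\eqref{eq:gen}, on sites that include the label registers. Its strength is at most $\xi'=\xi+\xi_{\rm SP}$, because
\begin{equation}
\sum_{X\ni i}\big(J_X+J_X^{\rm SP}\big)\,\xi'^{-|X|}\le\frac{\xi}{\xi'}+\frac{\xi_{\rm SP}}{\xi'}=1.
\end{equation}
Let $Q'(p,\lambda)$ be the resulting feedback step. Equation~\eqref{eq:Qformula} holds for $Q'$, and therefore so do Propositions~\ref{pr:polymer} and~\ref{pr:bias}, with $\xi'$ in place of $\xi$. Each round thus has conditional mean within $\varepsilon/2$ of $\E_0[Q'(1,1)^{-1}f_O]$.

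Let $S$ be the operator $Q(1,1)$ of the source followed by an ideal measurement. Expanding the output of the source in the basis $\{\tau(3b)\}$ gives $Q'(1,1)=S\,Q(1,1)$. The state $\rho$ does not pass through the source, so Eq.~\eqref{eq:E0} gives
\begin{equation}
\E_0\big[Q'(1,1)^{-1}f_O\big]=\sum_a\pi_\rho(a)\,(S^{-1}f_O)(a).
\end{equation}
This differs from $\Tr(O\rho)$ by at most $\|S^{-1}f_O-f_O\|_{(1)}$. Proposition~\ref{pr:polymer} applies to $S$ with $\eta=220\,\xi_{\rm SP}$. By Eq.~\eqref{eq:invbounds}, the difference is at most $3^k[(1-220\,\xi_{\rm SP})^{-k}-1]$. The statistical error is bounded as in Theorem~\ref{th:rig}.
\end{proof}

\section{Lower bounds}\label{app:lower}

We hide a chain of directions, each of which can be found only after the previous one is known. This idea comes from lower bounds for parallel optimization~\cite{Nem}.

\subsection{The hard instances}

Fix integers $T,w\ge1$. Take disjoint blocks of qubits $B_1,\dots,B_{T+1}$, of sizes $m_j$, with $B_{T+1}=\{n\}$ and $w\,m_{j+1}\le m_j$. Draw independent uniform signs $u_i$, and write $u^{(j)}$ for the signs in $B_j$. With $\theta=\xi^{w+1}/2$, put
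\begin{equation}
\mathsf M_j=\frac1{m_j}\sum_{i\in B_j}u_iZ_i,\qquad
H_j=\frac\theta2\,\mathsf M_j^{\,w}\sum_{i\in B_{j+1}}u_iY_i,\qquad
V_j=e^{-iH_j},\qquad V=V_1V_2\cdots V_T.
\end{equation}
The device applies $V$ and then measures ideally.

Expand $H_j$ into $m_j^wm_{j+1}$ Pauli terms. Each acts on at most $w+1$ qubits and contributes at most $\theta/m_j^w$ to some $J_X$. The terms that contain a given qubit of $B_{j+1}$ contribute at most $\theta$ in total. Those that contain a given qubit of $B_j$ contribute at most $\theta wm_{j+1}/m_j\le\theta$. Hence Eq.~\eqref{eq:strength} holds.

Let $\rho_0$ be the product state with $Z_i=u_i$ on $B_1$ and $|+\rangle$ elsewhere, and take $\rho=V^\dagger\rho_0V$. Every run on $\rho$ then measures $\rho_0$, which depends only on $u^{(1)}$.

In the $Z$ basis, the blocks of $\rho$ form a Markov chain. We have $\mathsf M_1=1$, and given the earlier blocks, the variables $u_iZ_i$ in $B_{j+1}$ are independent with mean $\sin(\theta\mathsf M_j^w)$. Therefore
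\begin{equation}
\Tr(Z_n\rho)=u_nc,\qquad c=\E\sin(\theta\mathsf M_T^w),
\end{equation}
where $c$ does not depend on the signs. If $\varepsilon<c$, the protocol finds $u_n$ with probability at least $2/3$.

Now let $\sigma$ be a state that is independent of $u^{(j)}$. Purifying $\sigma$ shows that $\frac12\|V_j\sigma V_j^\dagger-\sigma\|_1\le(\Tr\sigma H_j^2)^{1/2}$. Comparison with Gaussian moments gives $\E_u\mathsf M_j^{2w}\le(2w-1)!!\,m_j^{-w}I\le(w/m_j)^wI$. By Jensen's inequality,
\begin{equation}\label{eq:hide}
\E\,\tfrac12\big\|V_j\sigma V_j^\dagger-\sigma\big\|_1\le\frac\theta2\,m_{j+1}\Big(\frac w{m_j}\Big)^{w/2}.
\end{equation}

\subsection{Proof of Theorem~\ref{th:lower}}

In each part we define a fictitious experiment whose transcript is independent of $u_n$. There the protocol finds $u_n$ with probability at most $1/2$. The joint laws of signs and transcript in the real and fictitious experiments must therefore be at total variation distance at least $1/6$. Coupling the experiments run by run bounds this distance by a sum over runs. Each summand is the trace distance between the two states being measured, averaged in the fictitious experiment. Runs on $\rho$ measure $\rho_0$ in both experiments and contribute nothing.

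\emph{Part (a).} Take $T=1$ and $m_1=n-1$. Then $c=\sin\theta\ge\xi^{w+1}/4>\varepsilon$. In the fictitious experiment, reference runs are noiseless. Its transcript is independent of $u_n$. Since the protocol is open-loop, its reference states in this experiment are independent of all the signs. Equation~\eqref{eq:hide} gives
\begin{equation}
\frac16\le N\,\frac\theta2\Big(\frac w{n-1}\Big)^{w/2}.
\end{equation}
The claim follows because $\theta\le1/8$.

\emph{Part (b).} Take $w=1$, so that the noise is a two-body Hamiltonian. Let $z_1=1$ and $z_{j+1}=\sin(\theta z_j)\ge\frac56\theta z_j$. For $j<T$, the Markov chain satisfies
\begin{equation}
\E|\mathsf M_{j+1}-z_{j+1}|\le m_{j+1}^{-1/2}+\theta\,\E|\mathsf M_j-z_j|.
\end{equation}
Hence $c\to z_{T+1}$ as $\min_{j\le T}m_j\to\infty$. For large enough blocks, $c\ge(\theta/2)^T=(\xi^2/4)^T>\varepsilon$.

In the fictitious experiment, reference runs of stage $s$ undergo only $V_1\cdots V_{s-1}$. By induction on $s$, the outcomes up to stage $s$ depend on the signs only through $u^{(1)},\dots,u^{(s)}$. The whole transcript is thus independent of $u_n=u^{(T+1)}$. Likewise, a reference state $\sigma$ of stage $s$ is independent of $u^{(j)}$ for all $j\ge s$.

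By unitary invariance and the triangle inequality, the real and fictitious outputs on $\sigma$ are at trace distance at most $\sum_{j\ge s}\frac12\|V_j\sigma V_j^\dagger-\sigma\|_1$. Equation~\eqref{eq:hide} gives
\begin{equation}
\frac16\le N\,\frac\theta2\sum_{j=1}^T\frac{m_{j+1}}{\sqrt{m_j}}.
\end{equation}
For any given $N$, choose $m_T,m_{T-1},\dots,m_1$ successively so large that this fails. Any further qubits are left idle. Then $N$ reference runs are insufficient for every $n\ge\sum_jm_j$. \qed

\end{document}
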